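# How Many Re-scalings Does Deep Separation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The re-scaled perceptron algorithm of Dunagan and Vempala, extended to conic systems by Belloni, Freund and Vempala, finds an interior point of a cone of width $\tau$ in $\mathbb R^n$ after $O(n\ln(1/\tau))$ re-scalings. It computes them with a deep-separation oracle of threshold $\sigma=1/(32n)$, and a *half-deep* oracle suffices. We determine how far the threshold and the number of re-scalings can be improved together. The half-deep oracle is treated as a black box that may give any legal answer, and an ordinary separation call is charged as a re-scaling. For $1/(32n)\le\sigma<1$, $40\ln n\le\ln(1/\tau)\le n^{O(1)}$, and a sufficiently large polynomial budget of calls, the optimal number of re-scalings is
$$\min\{n,\ 1+\sigma^2n^2\}\,\ln(1/\tau)$$
up to a factor $O(\ln^3 n)$. The lower bound holds for randomized algorithms and arbitrary linear re-scalings, already for two second-order cone constraints. The matching algorithm is deterministic but uses exponentially many arithmetic operations. In contrast, an oracle with an exact threshold needs only one random re-scaling. Finally, for $\tau\le n^{-40}$, deep separation saves at most a factor $O(\ln(n\ln(1/\tau)))$ in oracle calls over ordinary separation.

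*Key words:* convex cones; perceptron; re-scaling; separation oracle; lower bounds

*MSC subject classification:* Primary: 90C60, 52A20; Secondary: 90C25

## 1. Introduction

Our subject is the oracle complexity of solving
$$Ax\in\operatorname{int}K,\qquad x\in\mathbb R^n,\tag{1}$$
where $K$ is a regular convex cone. We assume that (1) is solvable and that the feasibility cone $\mathcal F=\{x:Ax\in K\}$ is regular, with width at least a known number $\tau$. The task is then to find a point of $\operatorname{int}\mathcal F$.

Dunagan and Vempala [7] made the perceptron algorithm polynomial for linear inequalities by interleaving it with $O(n\ln(1/\tau))$ linear changes of variables. Belloni, Freund and Vempala [2] extended the method to (1). They isolated the subroutine from which the re-scalings are computed, a *deep-separation oracle*, which detects constraints violated by a cosine of at least $\sigma=1/(32n)$. Their oracles for second-order and general semi-definite constraints are *half-deep*: the returned cut need only have depth $\sigma/2$.

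Later methods dispense with deep separation; see Peña and Soheili [14], Hoberg and Rothvoss [10], and Dadush, Végh and Zambelli [5]. Chu and Zhang [4] recently shortened the phases between re-scalings to $O(n)$ perceptron steps. The number of re-scalings in all these analyses remains of order $n\ln(1/\tau)$, up to logarithms. The closest lower bound is the classical $\Omega(n\ln(1/\tau))$ bound on ordinary separation calls of Nemirovski and Yudin [13]. It concerns oracles whose cuts need not be deep, and it does not count re-scalings. We know of no earlier lower bound on re-scalings for deep-separation oracles.

What a deep-separation oracle must reveal depends on the inner product. The number of re-scalings is therefore a measure of information, and it can be bounded below without restricting the form of the algorithm. Under the assumptions in the abstract, and up to logarithmic factors, we obtain the following (Corollary 6.1).

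| Threshold of the half-deep oracle | Re-scalings necessary and sufficient |
|---|---|
| $\sigma=\Theta(1/n)$ | $\ln(1/\tau)$ |
| $1/n\le\sigma\le1/\sqrt n$ | $\sigma^2n^2\ln(1/\tau)$ |
| $1/\sqrt n\le\sigma<1$ | $n\ln(1/\tau)$ |

Thus one can remove the factor $n$ from the bound of [2], or raise the threshold to a constant, but not both. Up to logarithms, the threshold in [2] is the largest that permits a dimension-free number of re-scalings. These are black-box results. They do not limit methods that read $A$, or that make adaptive ordinary separation calls free of charge.

Section 2 describes the oracles and the model. Section 3 constructs the hard cones, and Section 4 proves the lower bound. Section 5 gives the matching algorithm for small thresholds. Section 6 treats large thresholds, exact thresholds, and the total number of calls. We first describe the main ideas.

The hard cone lies very close to a hidden hyperplane. The oracle pretends that the cone is a small disc in that hyperplane, and it moves the disc in a fresh random direction after every re-scaling. The true constraints are violated on the disc, but only slightly. To make the violation deep, a re-scaling must make the product of two lengths small: that of the hidden normal and that of the fresh displacement. These lengths are measured in dual norms, so no re-scaling chosen in advance is likely to succeed. After $T$ moves we repeat the construction at a smaller scale. The disc needs radius about $\sqrt{T/n}$, and the violation is smaller by another factor $\sqrt n$. This permits $T\approx\min\{n,\sigma^2n^2\}$.

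The algorithm takes its inner product from an optimal design on the remaining candidate solutions. Each re-scaling yields a near-feasible point, and in a weighted sum of these points the errors telescope. A round that is bad for this sum must sharply decrease the determinant of the design.

## 2. Preliminaries

**2.1 Notation.** Unmarked norms are Euclidean or operator norms. We write $\mathbb B(x,r)$ for a ball and $P_V$ for the orthogonal projection onto a subspace $V$. For $M\succ0$, let $\|a\|_M=(a^TMa)^{1/2}$.

**2.2 Convex Cones.** A closed convex cone $C$ is *regular* if it is pointed and has an interior. Its *width* $\tau_C$ is the largest $r$ such that $\mathbb B(\bar z,r)\subset C$ for some unit vector $\bar z$, called its center. Let $C^*$ be the dual cone, and let $\operatorname{ext}C^*$ be the set of non-zero vectors on its extreme rays.

For regular $C$, we have $x\in\operatorname{int}C$ if and only if $\langle a,x\rangle>0$ for all $a\in\operatorname{ext}C^*$. For invertible $G$,
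$$(GC)^*=G^{-T}C^*,\qquad \tau_{GC}\ge\frac{\tau_C}{\|G\|\,\|G^{-1}\|}.\tag{2}$$

**2.3 Oracles.** An *interior separation oracle*, given $p$, either confirms that $p\in\operatorname{int}\mathcal F$ or returns a non-zero $a\in\mathcal F^*$ with $\langle a,p\rangle\le0$.

Re-scaling $A$ to $AB$ replaces $\mathcal F$ by $B^{-1}\mathcal F$. The next definition applies Definitions 2.3 and 5.1 of [2] to that cone.

DEFINITION 2.1. *Let $0<\sigma<1$. Given an invertible $B$ and $x\ne0$, a* half-deep oracle *either*

(I) *asserts, correctly, that $\langle B^Ta,x\rangle\ge-\sigma\|B^Ta\|\|x\|$ for every $a\in\operatorname{ext}\mathcal F^*$, or*

(II) *returns a non-zero $d\in B^T\mathcal F^*$ with $\langle d,x\rangle\le-(\sigma/2)\|d\|\|x\|$.*

*The oracle is* exact *if (II) holds with $\sigma$ in place of $\sigma/2$.*

DEFINITION 2.2. *An algorithm begins each* round *by naming a finite list of invertible matrices and at most one point. The point is passed to the interior separation oracle. The algorithm then makes adaptive calls $(B,x)$ with $B$ in the list. Its* effort *is the total number of calls, named matrices and named points. All other computation is free.*

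An algorithm must succeed whichever legal answers it receives, even if the choice among them depends on the history. Our lower bound allows many matrices per round, including old ones. Our algorithms name one matrix per round and never use interior separation, so their rounds are exactly their re-scalings. Some charge for interior separation is needed, since otherwise the ellipsoid method would bypass deep separation altogether.

**2.4 Random Unit Vectors.** We use three standard estimates. The first is [1, Lemma 2.2], the second is [6, Lemma 2.2], and the third holds because a coordinate has density at most $\sqrt D/2$.

LEMMA 2.1. *Let $w$ be uniform on the unit sphere of $\mathbb R^D$, $D\ge3$. Let $b$ be a unit vector and $V$ a subspace of dimension $k\ge1$. For $t>0$ and $0<\beta<1$:*

(i) $\Pr(|\langle w,b\rangle|>t)\le2e^{-Dt^2/2}$;

(ii) $\Pr(\|P_Vw\|^2\le\beta k/D)\le e^{k(1-\beta+\ln\beta)/2}$;

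(iii) $\Pr(|\langle w,b\rangle|\le t)\le t\sqrt D$.

## 3. A Family of Hard Conic Systems

This section is deterministic. Fix $0<\sigma<1$ and $1\le L\le n/16$, and set
$$T=1+\left\lfloor\min\left\{\frac n{2^{10}L},\ \Big(\frac{\sigma n}{2^{10}L}\Big)^2\right\}\right\rfloor,\tag{3}$$
$$\kappa=2\sqrt{L/n},\qquad\varepsilon=\frac\sigma{512n},\qquad\theta=\frac\varepsilon{2n},\qquad r=\varepsilon+\kappa\sqrt{T-1}.$$
The two terms in (3) give $\kappa\sqrt{T-1}\le1/16$ and $\kappa^2\sqrt{T-1}\le\sigma/256$. Since $n\ge16$, it follows that
$$\kappa\le\tfrac12,\qquad T+1\le\tfrac n4,\qquad r\le\tfrac18,\qquad\kappa r+\varepsilon n\le\tfrac\sigma{128}.\tag{4}$$
Write points of $\mathbb R^n$ as $(s,h,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, and identify $y$ with $(0,0,y)$.

DEFINITION 3.1. *A* lens *is a regular cone $C\subset\{|h|\le ns,\ \|y\|\le ns\}$ such that every extreme ray of $C^*$ contains a vector $(\alpha,\pm1,\beta)$ with $|\alpha|\le2$ and $\|\beta\|\le2$.*

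EXAMPLE 3.1. The cone $\{|h|+\|y\|\le s\}$ is defined by two second-order cone constraints. The cone $\{|h|+\|y\|_\infty\le s\}$ is defined by $4(n-2)$ linear inequalities. In both cases the extreme rays of the dual are generated by vectors $(1,\pm1,\beta)$ with $\|\beta\|=1$. Both cones are lenses, and both contain $\mathbb B((1,0,0),1/2)$.

A *frame* is an orthonormal family $u,v_1,\dots,v_T$ in $\mathbb R^{n-2}$. Given a frame, put $c_t=v_1+\dots+v_t$, $c_0=0$, $z=c_T$, and
$$G(s,h,y)=\big(s,\ \theta\langle u,y\rangle+\theta^2h,\ sz+\theta y\big).$$

LEMMA 3.1. *If $C$ is a lens, then $GC$ is a lens of width at least $(\theta/n)^2\tau_C$. Moreover:*

(i) *$GC\subset\{|h|\le\varepsilon s,\ \|y-sz\|\le\varepsilon s\}$;*

(ii) *every extreme ray of $(GC)^*$ contains a vector $\pm(0,1,-u)+\xi$ with $\|\xi\|\le\varepsilon$.*

PROOF. Part (i) follows from $\theta n+\theta^2n\le\varepsilon$. As $u\perp z$,
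$$G^{-1}(s,h,y)=\big(s,\ (h-\langle u,y\rangle)/\theta^2,\ (y-sz)/\theta\big).$$
Consequently
$$\theta^2G^{-T}(\alpha,\pm1,\beta)=\pm(0,1,-u)+\big(\theta^2\alpha-\theta\langle\beta,z\rangle,\ 0,\ \theta\beta\big).$$
The last vector has norm at most $2\theta(2+\sqrt T)\le\varepsilon$, which proves (ii). This formula and (i) show that $GC$ is a lens. Finally, $\|G\|\le2+\sqrt T\le n$ and $\|G^{-1}\|\le(4+\sqrt T)/\theta^2\le n/\theta^2$, so (2) gives the width bound. $\square$

At step $t\in\{1,\dots,T\}$, the oracle will answer as though the cone were the *decoy*
$$D_t=\{(s,h,y):\ |h|\le\varepsilon s,\ \|y-sc_t\|\le rs\}.$$
The decoy depends only on $v_1,\dots,v_t$. The next two lemmas give conditions under which its answers are legal for $GC$, where $C$ is any lens.

LEMMA 3.2. *If $a=(\alpha,\alpha',\beta)\in D_t^*$ and $|\langle\beta,z-c_t\rangle|\le\kappa\sqrt{T-1}\,\|\beta\|$, then $a\in(GC)^*$.*

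PROOF. Membership in $D_t^*$ gives $\alpha+\langle\beta,c_t\rangle\ge\varepsilon|\alpha'|+r\|\beta\|$. For $(1,h,y)\in GC$, Lemma 3.1(i) therefore yields
$$\alpha+\alpha'h+\langle\beta,y\rangle\ge r\|\beta\|-|\langle\beta,z-c_t\rangle|-\varepsilon\|\beta\|\ge0.\qquad\square$$

For an invertible $B$, let $\mu$ be its $\lceil n/2\rceil$-th largest singular value. Let $U_+$ and $U_-$ be spanned by the left singular vectors whose singular values are at least $\mu$ and at most $\mu$, respectively. Define
$$W_t=\{(0,0,y):y\perp v_1,\dots,v_{t-1}\},\qquad V_\pm=U_\pm\cap W_t.$$
Since $W_t$ has codimension $t+1$, (4) gives $\dim V_\pm\ge n/4$. Call $B$ *blind at step $t$* if
$$\|P_{V_+}u\|\ge\tfrac14\qquad\text{and}\qquad\|P_{V_-}v_t\|\ge\tfrac14 .$$

LEMMA 3.3. *Let $B$ be blind at step $t$, and let $\hat x$ be the projection of $x\neq0$ onto $B^{-1}D_t$. Write $B\hat x=s(1,h,c_t+e)$ with $s\ge0$, $|h|\le\varepsilon$ and $\|e\|\le r$, taking $h=0$ and $e=0$ if $s=0$. If $\|x-\hat x\|\le(\sigma/2)\|x\|$ and $|\langle u,e\rangle|\le\kappa r$, then (I) is a correct answer to $(B,x)$ for the cone $GC$.*

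PROOF. Let $a=\pm(0,1,-u)+\xi$ be as in Lemma 3.1(ii). Since $u\perp c_t$, (4) gives
$$|\langle a,B\hat x\rangle|\le s\big(\varepsilon+\kappa r+\varepsilon(3+\sqrt T)\big)\le s(\kappa r+\varepsilon n)\le s\sigma/128.$$
The spaces $V_\pm$ are orthogonal to the first two coordinate axes and to $c_{t-1}$. Hence
$$\|B^Ta\|\ge\mu\|P_{V_+}a\|\ge\mu(\tfrac14-\varepsilon)\ge\frac\mu8,$$
$$\|\hat x\|\ge\frac{\|P_{V_-}B\hat x\|}\mu=\frac{s\|P_{V_-}(v_t+e)\|}\mu\ge\frac s{8\mu}.$$
The scale $\mu$ cancels in the product, leaving $\|B^Ta\|\|\hat x\|\ge s/64$. Thus
$$\langle B^Ta,\hat x\rangle\ge-(\sigma/2)\|B^Ta\|\|\hat x\|.$$
Projection onto a cone gives $\|\hat x\|\le\|x\|$. Passing from $\hat x$ to $x$ costs at most another $(\sigma/2)\|B^Ta\|\|x\|$. $\square$

## 4. Probabilistic Analysis

We now draw the frames at random. Revealing hidden orthogonal directions one round at a time is a standard device in lower bounds for parallel optimization [12, 3], and repeating a construction at smaller scales is classical [13]. Here the calls within a round are fully adaptive. Only the inner products are fixed in advance, and Lemma 3.3 exploits exactly this.

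Let $w$ be a uniform unit vector in a subspace $W\subset\mathbb R^n$ with $\dim W\ge n/2$. Fix $b\in\mathbb R^n$ and a subspace $V\subset W$ with $\dim V\ge n/4$. Lemma 2.1(i), and Lemma 2.1(ii) with $\beta=1/4$, give
$$\Pr(|\langle w,b\rangle|>\kappa\|b\|)\le2e^{-L},\qquad\Pr(\|P_Vw\|<\tfrac14)\le e^{-n/16}\le e^{-L}.\tag{5}$$

THEOREM 4.1. *Let $\sigma,\delta\in(0,1)$ and $0<\tau\le1/2$. Suppose that $L:=\ln(4(N+1)/\delta)\le n/16$. Define $T$ by (3), and let*
$$S=\left\lfloor\frac{\ln(1/(2\tau))}{2\ln(1024n^3/\sigma)}\right\rfloor.$$
*For every randomized algorithm with effort at most $N$ and fewer than $ST$ rounds, there are a regular cone $\mathcal F$ of width at least $\tau$ and legal half-deep and interior separation oracles on which it succeeds with probability at most $\delta$. The cone can be defined by two second-order cone constraints, or by $4(n-2)$ linear inequalities.*

PROOF. Draw $S$ independent, uniformly distributed frames, with maps $G_1,\dots,G_S$. Let $C$ be either cone of Example 3.1, and put
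$$\mathcal F=G_1\cdots G_SC.$$
Lemma 3.1 gives $\tau_{\mathcal F}\ge\frac12(\theta/n)^{2S}\ge\tau$.

Number the rounds lexicographically by pairs $(k,t)$ with $k\le S$ and $t\le T$. In round $(k,t)$, change variables by $H=G_1\cdots G_{k-1}$. A named matrix $B$ becomes $H^{-1}B$, and a named point $p$ becomes $H^{-1}p$. The cone becomes $G_kC'$, where $C'=G_{k+1}\cdots G_SC$ is a lens. Section 3 thus applies with the $k$-th frame, and we use these variables below.

*The simulated run.* In round $(k,t)$, answer as follows.

- For a call $(B,x)$, project $x$ onto $B^{-1}D_t$ to obtain $\hat x$. If $\|x-\hat x\|\le(\sigma/2)\|x\|$, answer (I). Otherwise return $d=\hat x-x$. This vector lies in $B^TD_t^*$, and $\langle d,x\rangle=-\|d\|^2\le-(\sigma/2)\|d\|\|x\|$.
- For a named point $p\notin\operatorname{int}D_t$, return a non-zero $a\in D_t^*$ with $\langle a,p\rangle\le0$, chosen by a fixed rule. If $p\in\operatorname{int}D_t$, abort.

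Also abort if the algorithm tries to exceed its budgets. Treat its output as one more point, named in the next round.

Condition on the algorithm's random choices and on the first $k-1$ frames. The objects named in round $(k,t)$ are then functions of $v_1,\dots,v_{t-1}$. Given these vectors, each of $u$ and $v_t$ is uniform on the sphere of $W_t$.

All calls and answers of the round are functions of $v_1,\dots,v_t$. Given these vectors, $u$ is uniform on the sphere of $W_{t+1}$, and $z-c_t$ is $\sqrt{T-t}$ times such a uniform vector. Both $W_t$ and $W_{t+1}$ have dimension at least $n/2$.

By (5), each of the following events has probability at most $2e^{-L}$ for any one matrix, answer or point.

1. A named matrix is not blind.
2. An answer (I) has $|\langle u,e\rangle|>\kappa r$, with $e$ as in Lemma 3.3.
3. The vector $a\in D_t^*$ behind a returned cut violates the hypothesis of Lemma 3.2.
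4. A named point $(s,h,y)$ lies in $\operatorname{int}D_t$.

For the last event, note that it forces $s>0$ and $\|v_t-b\|\le1/8$, where $b=y/s-c_{t-1}$. This implies $\langle v_t,b\rangle\ge7/8>\kappa\|b\|$.

Each unit of effort, and the output, accounts for at most two events. So none occurs with probability at least $1-4(N+1)e^{-L}=1-\delta$. In that case Lemmas 3.2 and 3.3 show that every simulated answer is legal for $\mathcal F$. In particular, the output $p$ satisfies $\langle a,p\rangle\le0$ for some non-zero $a\in\mathcal F^*$, so it is not an interior point.

*The actual oracles.* Give the simulated answer whenever it is legal for $\mathcal F$, and any legal answer otherwise. These oracles never err. With probability at least $1-\delta$, the actual run equals the simulated one and the algorithm fails. By averaging, this holds for some fixed choice of the frames. $\square$

REMARK 4.1. The oracle uses two freedoms that the model allows: its cuts need not be extreme, and they depend on the round. For deterministic algorithms the second is unnecessary. Such an algorithm may be assumed never to repeat a query, and its transcript then extends to a fixed oracle.

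REMARK 4.2. Only the gap between the depths in (I) and (II) matters. If (II) must have depth $\sigma'\in[\sigma/2,\sigma)$, let the simulated oracle switch answers at distance $\sigma'\|x\|$. The same proof applies with $2(\sigma-\sigma')$ replacing $\sigma$ in $\varepsilon$, $T$ and $S$.

## 5. An Algorithm with Few Re-scalings

Let $n\ge2$ and $\tau_{\mathcal F}\ge\tau$. Set
$$\Lambda=\ln\frac{64(n+1)}{\tau^2},\qquad\eta=\frac1{n\Lambda}.$$
Let $Z_0\subset\mathbb B(0,2)$ be a $\tau/4$-net of this ball with $|Z_0|\le(17/\tau)^n\le e^{1/\eta}$. The algorithm keeps a set $Z$ with $Z_0\cap\mathcal F\subset Z\subset Z_0$.

The *design* of $Z$ is the probability distribution $\nu$ on $Z$ that maximizes
$$\Psi(\nu)=\ln\det M(\nu)+\eta\operatorname{Ent}(\nu),\qquad M(\nu)=\mathbb E_\nu zz^T,$$
where $\operatorname{Ent}$ is Shannon entropy. Without the entropy term this is the optimal design of Kiefer and Wolfowitz [11], and part (i) below is a version of their optimality condition. The entropy term will bound the number of calls.

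LEMMA 5.1. *Let $\nu$ be the design of $Z$, and let $M=M(\nu)$. Then:*

(i) *$z^TM^{-1}z\le n+1$ for all $z\in Z$;*

(ii) *$4e^{-\Lambda}I\preceq M\preceq4I$;*

(iii) *deleting a set of $\nu$-measure $\pi$ from $Z$ lowers $\max\Psi$ by at least $\eta\pi$.*

PROOF. Let $\bar z$ be the center of $\mathcal F$ and $b$ a unit vector. A net point near one of $\bar z\pm\tau b/2$ gives
$$z\in Z_0\cap\mathcal F\quad\text{with}\quad|\langle b,z\rangle|\ge\tau/4.\tag{6}$$
Thus $Z$ spans $\mathbb R^n$, and $M\succ0$. Entropy has infinite slope at the boundary of the simplex, so $\nu$ has full support. Stationarity makes $z^TM^{-1}z-\eta\ln\nu(z)$ constant on $Z$. Averaging identifies the constant:
$$z^TM^{-1}z-\eta\ln\nu(z)=n+\eta\operatorname{Ent}(\nu)\le n+1.\tag{7}$$
This proves (i). By (i) and (6), $\tau^2/16\le(n+1)b^TMb$. Together with $Z\subset\mathbb B(0,2)$, this proves (ii).

For any distribution $\nu'$ on $Z$, concavity gives
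$$\ln\det M(\nu')\le\ln\det M+\operatorname{tr}(M^{-1}M(\nu'))-n.$$
Substituting (7) yields $\Psi(\nu')\le\Psi(\nu)-\eta\operatorname{KL}(\nu'\|\nu)$. If $\nu'$ vanishes on a set of $\nu$-measure $\pi$, this relative entropy is at least $-\ln(1-\pi)\ge\pi$. $\square$

LEMMA 5.2. *Let $m=\mathbb E_\nu z$ and $J=100(n+1)^2$. There are vectors $x_1,\dots,x_J$ such that, with $p$ ranging over the* probes *$2m\pm x_j$:*

(i) *$\max_j|\langle a,x_j\rangle|\ge\|a\|_M/(2\sqrt{n+1})$ for all $a$;*

(ii) *$\|M^{-1/2}p\|\le3$;*

(iii) *if $a\ne0$ and $\langle a,p\rangle\le0$, then $\nu\{z:\langle a,z\rangle<0\}\ge1/(16(n+1))$.*

PROOF. Change variables so that $M=I$. Then $\|z\|\le\sqrt{n+1}$ on $Z$. By Cauchy–Schwarz, $\|\mathbb E_\nu[f(z)z]\|\le\max|f|$ for every function $f$.

Take independent standard Gaussian vectors $g_j$, and put
$$x_j=\mathbb E_\nu[\operatorname{sign}(\langle g_j,z\rangle)\,z],\qquad X=\frac1J\sum_jx_jg_j^T,\qquad Y=\frac1J\sum_jg_jg_j^T.$$
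With the term for $z=0$ read as zero,
$$\mathbb EX=\sqrt{2/\pi}\ \mathbb E_\nu\frac{zz^T}{\|z\|}\succeq\frac{0.79}{\sqrt{n+1}}I.$$
Since $\|x_j\|\le1$,
$$\mathbb E\big[(n+1)\|X-\mathbb EX\|_F^2+\|Y-I\|_F^2\big]\le\frac{2n(n+1)}J<0.15^2.$$
Fix vectors $g_j$ for which the bracket is below $0.15^2$. For every unit $a$,
$$\frac{0.64}{\sqrt{n+1}}\le a^TXa\le\sqrt{a^TYa}\,\max_j|\langle a,x_j\rangle|\le1.08\max_j|\langle a,x_j\rangle|.$$
This proves (i).

Each probe has the form $\mathbb E_\nu[f(z)z]$ with $1\le f\le3$, which proves (ii). For (iii), take $\|a\|=1$ and put $\phi=\langle a,z\rangle$. Then $\mathbb E\phi^2=1$ and $|\phi|\le\sqrt{n+1}$. The hypothesis gives $\mathbb E\phi_+\le3\,\mathbb E\phi_-$. Therefore
$$(n+1)^{-1/2}\le\mathbb E|\phi|\le4\,\mathbb E\phi_-\le4\sqrt{\nu\{\phi<0\}}.\qquad\square$$

Fix one family of probes for each possible $Z$. The algorithm is given in Table 1.

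> **Design Re-scaling Algorithm**
>
> **Step 1 (Start).** Set $Z=Z_0$, $k=1$ and $w_0=1$. Let $M_0$ be the matrix of the design of $Z$.
>
> **Step 2 (Re-scale).** Begin round $k$ with $B=M_{k-1}^{1/2}$.
>
> **Step 3 (Probe).** Compute the design of $Z$. Call the oracle at $(B,B^{-1}p)$ for each non-zero probe $p$. If a call returns $d=B^Ta$, delete from $Z$ all $z$ with $\langle a,z\rangle<0$, and restart Step 3 with the same $B$.
>
> **Step 4 (Record).** Let $M_k$ and $m_k$ be the matrix and mean of the current design. Set $\lambda_k=\lambda_{\max}(M_{k-1}^{-1}M_k)$, $\gamma_k=6\sigma\sqrt{(n+1)\lambda_k}$ and $w_k=w_{k-1}/\gamma_k$.
>
> **Step 5 (Stop).** If $w_k^2>e^\Lambda$, output $\sum_{i=1}^kw_im_i$. Otherwise increase $k$ and go to Step 2.

*Table 1: A round consists of Steps 2–5.*

LEMMA 5.3. *Any output of the algorithm lies in $\operatorname{int}\mathcal F$.*

PROOF. Let $a\in\operatorname{ext}\mathcal F^*$. When Step 3 of round $i$ ends, every non-zero probe has received answer (I). Also $\|B^{-1}p\|\le3\sqrt{\lambda_i}$ by Lemma 5.2(ii). So for all $j$ and both signs,
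$$\langle a,2m_i\pm x_j\rangle\ge-3\sigma\sqrt{\lambda_i}\,\|a\|_{M_{i-1}}.$$
Lemma 5.2(i) turns this into
$$4\sqrt{n+1}\,\langle a,m_i\rangle\ge\|a\|_{M_i}-\gamma_i\|a\|_{M_{i-1}}.$$
Multiply by $w_i$ and sum over $i\le k$. Since $w_i\gamma_i=w_{i-1}$, the right side telescopes to $w_k\|a\|_{M_k}-\|a\|_{M_0}$. This is positive by Lemma 5.1(ii) and the stopping rule. $\square$

THEOREM 5.1. *Let $n\ge2$, $\tau_{\mathcal F}\ge\tau$ and $\sigma\le1/(32\sqrt n)$. With any half-deep oracle, the algorithm of Table 1 finds a point of $\operatorname{int}\mathcal F$ using $O(n^5\Lambda^2)$ calls and at most*
$$\big\lceil(1+1000\sigma^2n^2)\Lambda\big\rceil$$
*re-scalings. For $\sigma=1/(32n)$, it uses at most $\lceil2\Lambda\rceil=O(\ln(n/\tau))$ re-scalings.*

PROOF. A deletion never removes a point of $\mathcal F$. By Lemmas 5.1(iii) and 5.2(iii), each restart of Step 3 lowers $\max\Psi$ by at least $\eta/(16(n+1))$. By Lemma 5.1(ii), $\max\Psi$ stays in an interval of length $n\Lambda+1$. There are thus $O(n^3\Lambda^2)$ restarts in all.

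Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $M_{k-1}^{-1}M_k$. Since $Z$ only shrinks, Lemma 5.1(i) gives $\sum_i\mu_i\le n+1$. Using $\mu-1-\ln\mu\ge0$ and $\ln\lambda\le\lambda/2$, we get
$$\ln\frac{\det M_{k-1}}{\det M_k}=\sum_i(\mu_i-1-\ln\mu_i)+n-\sum_i\mu_i\ge\frac{\lambda_k}2-2.$$
Summing over $R$ rounds gives $\sum_{k\le R}\lambda_k\le4R+2n\Lambda$. The arithmetic–geometric mean inequality and $n+1\le3n/2$ now yield
$$w_R^{-2}=\prod_{k\le R}\gamma_k^2\le\Big(216\,\sigma^2n+\frac{108\,\sigma^2n^2\Lambda}R\Big)^R.$$
For $R=\lceil(1+1000\sigma^2n^2)\Lambda\rceil$, the base is at most $0.211+0.108<1/e$. Hence $w_R^2>e^R\ge e^\Lambda$, and the algorithm stops by round $R$.

Each pass through Step 3 makes at most $2J$ calls, and $R=O(n\Lambda)$. This gives the bound on calls. $\square$

REMARK 5.1. The set $Z_0$ has exponential size, so Theorem 5.1 bounds oracle complexity only. We do not know whether a polynomial-time algorithm attains the same number of re-scalings.

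## 6. Other Thresholds and the Number of Calls

A *$\zeta$-test* at $q$ is a procedure that either returns a non-zero $a\in\mathcal F^*$ with $\langle a,q\rangle\le0$, or *accepts* $q$. It may accept only if $\langle a,q\rangle\ge-\zeta$ for every unit $a\in\operatorname{ext}\mathcal F^*$. The classical center-of-gravity method adapts to such tests as follows.

LEMMA 6.1. *Let $\tau_{\mathcal F}\ge\tau$, $\Delta=\tau/(30n)$ and $\zeta=(\Delta/(2\sqrt n))^n/(4n)$. A point of $\operatorname{int}\mathcal F$ can be found with $O(n\ln(2/\tau))$ $\zeta$-tests, all at non-zero points of $\mathbb B(0,2)$.*

PROOF. Let $P$ be the unit ball intersected with the half-spaces $\langle a,\cdot\rangle\ge0$ returned so far. It always contains $\mathbb B(\bar z/2,\tau/2)$. Let $g$ be its centroid, and let $e$ be a unit vector orthogonal to all accepted points. Test a point $q\in\{g\pm\Delta e\}$ with $|\langle q,e\rangle|\ge\Delta$.

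By Grünbaum's theorem [8], a half-space whose boundary passes through $g$ contains at most a fraction $1-1/\mathrm e$ of the volume of $P$. Every hyperplane section of $P$ has area at most $n\operatorname{vol}(P)/\tau$, because $P$ contains two pyramids on it with total height at least $\tau$. A cut therefore retains a fraction at most $1-1/\mathrm e+1/30<2/3$. So there are $O(n\ln(2/\tau))$ cuts.

Stop when $n$ points $q_1,\dots,q_n$ have been accepted. The matrix with these columns has norm at most $2\sqrt n$ and determinant at least $\Delta^n$ in absolute value. Its smallest singular value is thus at least $4n\zeta$. For every unit $a\in\operatorname{ext}\mathcal F^*$,
$$\Big\langle a,\sum_iq_i\Big\rangle\ge\sum_i|\langle a,q_i\rangle|-2n\zeta\ge2n\zeta>0.\qquad\square$$

**6.1 Large Thresholds.** One re-scaling per test suffices at every threshold.

PROPOSITION 6.1. *For every $\sigma\in(0,1)$, a deterministic algorithm finds a point of $\operatorname{int}\mathcal F$ with $O(n\ln(2/\tau))$ re-scalings and as many half-deep calls.*

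PROOF. To test $q$, let $B$ fix $q$ and multiply $q^\perp$ by $\mu=(1-\sigma)\zeta/2$. Call the oracle at $(B,q)$. Answer (II) gives a cut. Answer (I) gives $\langle a,q\rangle\ge-\sigma|\langle a,q\rangle|-2\sigma\mu$ for every unit $a\in\operatorname{ext}\mathcal F^*$, so $\langle a,q\rangle\ge-\zeta$. Apply Lemma 6.1. $\square$

We can now state the full trade-off.

COROLLARY 6.1. *Fix $c\ge1$ and $c'\ge2c+6$. Let $n$ be sufficiently large, $1/(32n)\le\sigma<1$, and $40\ln n\le\ln(1/\tau)\le n^c$. Let $R^*$ be the least number of rounds in which an algorithm of effort at most $n^{c'}$, using a half-deep oracle, succeeds with probability at least $2/3$ on all regular cones of width at least $\tau$. Then, with constants depending only on $c$ and $c'$,*
$$\Omega\!\left(\frac{\min\{n,1+\sigma^2n^2\}\ln(1/\tau)}{\ln^3n}\right)\le R^*\le O\big(\min\{n,1+\sigma^2n^2\}\ln(1/\tau)\big).$$

PROOF. Apply Theorem 4.1 with $\delta=1/2$. Then $L=O(\ln n)$, $S=\Omega(\ln(1/\tau)/\ln n)$ and $T=\Omega(\min\{n,1+\sigma^2n^2\}/L^2)$. For the upper bound, use Theorem 5.1 if $\sigma\le1/(32\sqrt n)$, and Proposition 6.1 otherwise. $\square$

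REMARK 6.1. The improvement phase of [2] is allotted about $\sigma^{-2}$ calls per re-scaling. Suppose that a method covered by Corollary 6.1 spends that many in every round, with $1/(32n)\le\sigma\le1/\sqrt n$. It then makes $\Omega(n^2\ln(1/\tau)/\ln^3n)$ calls, whatever its re-scaling rule. Up to logarithms this is the count for the ellipsoid method, which is the benchmark in [2, Remark 5.1].

**6.2 Exact Thresholds.** Replacing an exact oracle by a half-deep one costs the re-scaled perceptron algorithm only a constant factor [2, Remark 5.2]. For the optimal number of re-scalings the difference is much larger.

THEOREM 6.1. *Let $n\ge3$, $\tau_{\mathcal F}\ge\tau$ and $\sigma,\delta\in(0,1)$. With an exact oracle, one random rank-one re-scaling and $O(n\ln(2/\tau))$ calls suffice to find a point of $\operatorname{int}\mathcal F$ with probability at least $1-\delta$.*

PROOF. Take $\zeta$ from Lemma 6.1. The unit vectors in $\operatorname{ext}\mathcal F^*$ contain a $\zeta/4$-net $\mathcal N$ of size at most $(1+8/\zeta)^n$. Put
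$$\mu=\frac\delta{\sqrt n\,(1+8/\zeta)^n},\qquad H=\frac2{(1-\sigma)\mu\zeta},\qquad B=I+(H-1)ee^T,$$
where $e$ is a uniform unit vector. By Lemma 2.1(iii), with probability at least $1-\delta$ we have $|\langle a,e\rangle|\ge\mu$ for all $a\in\mathcal N$. Assume this.

To test $q$, call the oracle at the two points $x_\pm=B^{-1}q\pm t_\pm e$, where $t_\pm>0$ solves $t_\pm=\sigma\|x_\pm\|$. Solutions exist by continuity, and $t_\pm\le2/(1-\sigma)$.

Suppose that a call returns $d$, normalized to unit length. Then $\langle d,B^{-1}q\rangle\le\langle d,x_\pm\rangle+t_\pm\le0$, so $B^{-T}d$ is a cut.

Suppose instead that both calls answer (I). If $a\in\mathcal N$ and $\langle a,e\rangle\ge\mu$, the answer at $x_-$ gives
$$\langle a,q\rangle\ge-t_-\big(\|Ba\|-H\langle a,e\rangle\big)\ge-\frac{t_-}{2H\mu}\ge-\frac\zeta2,$$
where we used $\|Ba\|^2\le H^2\langle a,e\rangle^2+1$. If $\langle a,e\rangle\le-\mu$, use $x_+$ in the same way. Passing from $\mathcal N$ to all unit extreme vectors costs at most $\zeta/2$. The two calls thus form a $\zeta$-test, and Lemma 6.1 applies. $\square$

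**6.3 The Number of Calls.** The call counts in Proposition 6.1 and Theorem 6.1 are nearly optimal, even when re-scalings are free. The proof encodes each answer by its position in a random list, a rejection-sampling idea familiar from communication complexity [9].

THEOREM 6.2. *Let $n\ge4$ and $\ell=\ln(1/\tau)\ge40\ln n$. Allow a randomized algorithm to use interior separation and exact deep separation, with a new matrix and threshold at every call. If it succeeds with probability greater than $1/2$ for all regular cones of width at least $\tau$ and all legal answers, its worst-case number of calls exceeds $n\ell/(100\ln(n\ell))$.*

PROOF. Suppose that it makes at most $N$ calls, where $1\le N\le n\ell/(100\ln(n\ell))$, or that it makes none and $N=1$. Put $m=n-1$, $\rho=5\tau$ and $Q=16nN$. Draw $z$ uniformly from the unit ball of $\mathbb R^m$, and independently draw a uniform orthonormal basis $o_1,\dots,o_m$. Let
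$$\mathcal F=\{(s,y):\ |\langle o_i,y-sz\rangle|\le\rho s,\ i=1,\dots,m\}.$$
This cone contains $\mathbb B((1,z),\rho/3)$, so its width is at least $\tau$. Its section at $s=1$ lies in $\mathbb B(z,\rho\sqrt m)$. The extreme rays of its dual are generated by $(\langle w,z\rangle+\rho,-w)$ for $w=\pm o_i$.

A call determines the closed cone
$$\Gamma=\{a:\langle a,Bx\rangle\le-\sigma\|B^Ta\|\|x\|\},$$
with $\sigma=0$ for interior separation. Any non-zero $a\in\Gamma\cap\mathcal F^*$ gives a legal cut. Accepting, that is, answering (I) or confirming interiority, is legal if $\Gamma$ misses $\operatorname{ext}\mathcal F^*$.

For a unit $w$, let $b(w)$ be the largest $b\in[-2,2]$ with $(b,-w)\in\Gamma$, or $-\infty$ if there is none. Call $w$

- *good* if $b(w)\ge\langle w,z\rangle+\rho\sqrt m$;
- *critical* if $|b(w)-\langle w,z\rangle|\le\rho\sqrt m$.

Say that the call *exposes* $z$ if the critical vectors have spherical measure greater than $1/Q$.

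Simulate each call with a fresh list of $Q$ independent uniform unit vectors. Return the cut given by $(b(w),-w)$ for the first good $w$, and accept if there is none. Every such cut is legal. An acceptance can be illegal only if some $\pm o_i$ is good or critical.

The simulated run is independent of the basis. If the good vectors have measure $p$, the probability that the list has none while some $\pm o_i$ is good is at most $2mp(1-p)^Q\le2m/Q$. If the call does not expose $z$, some $\pm o_i$ is critical with probability at most $2m/Q$. So the probability of an illegal answer at a non-exposing call is at most $4mN/Q\le1/4$.

Next fix a call, and put $D=4\rho mQ^2$. If $\|z-z'\|\ge D$, Lemma 2.1(iii) shows that the vectors critical for both points have measure at most $2\rho m/D=1/(2Q^2)$. There cannot be $2Q$ exposed points at mutual distances at least $D$, since their critical sets would have a union of measure greater than $2-1=1$. The exposed points are therefore covered by $2Q$ balls of radius $D$. Likewise, a fixed output can succeed only for $z$ in one such ball.

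Now fix the lists and the algorithm's random choices. Each call has at most $Q+1$ simulated answers, so the decision tree has at most $(Q+1)^{N+1}$ nodes. The probability that $z$ is exposed or that the output succeeds is at most
$$2Q(Q+1)^{N+1}D^m\le(Q+1)^{4N}D^m.$$
Our assumptions give $Q+1\le(n\ell)^3$ and $D\le5120\,\tau n^5\ell^2\le e^{-\ell/2}$. They also give $N\ln(n\ell)\le n\ell/40$, where for $N=1$ we use $n\ell\ge220$. The last probability is thus at most $e^{0.3n\ell-3n\ell/8}\le1/4$.

As in Theorem 4.1, replace illegal answers by legal ones and fix the instance by averaging. The algorithm then succeeds with probability at most $1/2$, a contradiction. $\square$
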